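# On the Speed of Convergence of Ripple Down Rules with a Decision List Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ripple Down Rules repair a knowledge base only in the context where an error occurred, so an expert may have to supply the same knowledge many times. We determine the worst-case cost of this repetition on random data. In our model the expert holds a hidden decision list with $s$ rules and two conclusions, and answers each error by stating the rule that decides the case. Cases are noise-free and drawn independently from an arbitrary finitely supported distribution. For large $s$ and $e^{-s}\le\varepsilon\le 1/4$, we prove that the worst-case number of cases needed to bring the average error down to $\varepsilon$ is
$$\exp\Big(\Theta\big(s^{1/3}\log^{2/3}(s/\varepsilon)\big)\Big).$$
The upper bound does not depend on the number of attributes or on the form of the conditions. The lower bound needs only conjunctions of $O(\log s)$ literals. Both hold whether or not corrections must preserve the classification of every past case.

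## 1 Introduction

An expert can usually say why a case should be decided as it is, but can rarely list all the circumstances that would overturn that reason [4]. Ripple Down Rules (RDR) ask for the reason alone. It is stored as an exception to the rule that made the error, and its own exceptions are collected later. Corrections are therefore easy to make. On the other hand, a reason given in one context is unavailable in the others. It may have to be given again, and then so may all its exceptions.

Whether this repetition stays under control is a basic question about the method. Compton, Preston, Kang and Yip [5] studied it by replacing the human with a *simulated expert*, a second rule system that supplies the justifications. The resulting knowledge bases were compact, and Kang, Preston and Compton [9] extended the experiments to multiple classification. Such experiments leave open what happens on other data.

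On the theoretical side, Beydoun and Hoffmann [1] analysed conditions under which RDR converges. Cao, Martin and Compton [3], whose framework we adopt, proved convergence in the limit for experts who use finitely many attributes, and left the speed of convergence open. Efficient learning algorithms are known for classes of decision lists [12] and of rules with exceptions [10], and for teachers who point out discriminating features [6]. These algorithms organise their hypotheses as they choose, so their bounds do not apply to the RDR procedure.

We determine the worst-case speed of convergence for an idealised simulated expert. She holds a decision list of $s$ rules with two conclusions, and states the whole condition of the rule that decides each misclassified case. An unfavourable order of cases forces $2^{\Theta(s)}$ corrections, and we know of no earlier subexponential bound for random cases that holds for all distributions. We show that on independent, identically distributed cases, any fixed average error $\varepsilon\le1/4$ is reached after
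$$\exp\big(O(s^{1/3}\log^{2/3}s)\big)$$
cases, and that this is optimal up to the constant in the exponent. We also find the dependence on $\varepsilon$. Randomness thus always makes the cost of a fixed accuracy subexponential, but does not always make it polynomial.

Section 2 describes repetition informally, and Section 3 defines the model. The bounds are proved in Section 4. Section 5 lists some open questions.

## 2 Ripple Down Rules

An RDR knowledge base starts as a single default rule. Every rule has a list of exceptions, kept in order of creation, and these are rules themselves. A case moves from a rule to the first of its exceptions whose condition it satisfies. When there is none, the case receives the conclusion of the rule it has reached. If this conclusion is wrong, the expert appends an exception to that rule. The case is called the *cornerstone* of the new exception.

Suppose that loan applications are accepted by default, and that the expert's reasons are, in increasing order of priority:

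$$\text{low-income}\to\text{reject},\qquad \text{arrears}\to\text{reject},\qquad \text{guarantor}\to\text{accept}.$$

The cases {low-income} and {arrears} create two exceptions to the default. The cases {low-income, guarantor} and {arrears, guarantor} are then both misclassified, and the expert states the third reason twice. Any exception to that reason may in turn be needed in both places.

As in [3], we represent the knowledge base by the partition of the cases according to the rule at which they stop. A correction splits one class of this partition in two.

## 3 The Formal Discovery Framework

### 3.1 Basic Concepts

A *data case* is a truth assignment that makes finitely many of the atoms $a_0,a_1,\dots$ true. A *knowledge base* is a finite set of rules $(\alpha,c)$, with $\alpha$ a propositional formula and $c\in\{0,1\}$, such that every data case satisfies the condition $\alpha$ of exactly one rule. The case *fires* that rule and receives its conclusion $c$.

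Cases are drawn from a distribution $\mu$ with finite support $\Omega$. None of our bounds depends on $|\Omega|$. The *cell* of a rule is the set of members of $\Omega$ that fire it. Logarithms are natural unless a base is shown, and $\kappa_0,\kappa_1,\dots$ denote positive absolute constants.

**Definition 1.** *An* expert of size $s$ *is a list $(\gamma_0,c_0),\dots,(\gamma_s,c_s)$ of formulas and conclusions, with $(\gamma_0,c_0)=(\top,1)$. The* reason *of a case $d$ is*
$$r(d)=\max\{j: d\models\gamma_j\},$$
*and the correct classification of $d$ is $\phi(d)=c_{r(d)}$.*

A shorter list can be padded to size $s$ with unsatisfiable conditions.

### 3.2 The Discovery Scenario

Cao, Martin and Compton require a correction to preserve the classification of all past cases. The usual form of RDR protects only the cornerstones. We treat both.

**Definition 2.** *Let an expert and a stream $d_1,d_2,\dots$ of members of $\Omega$ be given. Put $K_0=\{(\top,1)\}$. Suppose that $d_t$ fires $(\alpha,c)$ in $K_{t-1}$. If $c=\phi(d_t)$, then $K_t=K_{t-1}$. Otherwise a* correction *takes place. It* tests *$j=r(d_t)$, and replaces $(\alpha,c)$ by*
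$$\text{the }\textit{exception }(\alpha\wedge\chi,\,1-c)\quad\text{and the }\textit{remainder }(\alpha\wedge\neg\chi,\,c).$$
*In the* plain scenario, *$\chi=\gamma_j$. In the* strict scenario, *$\chi=\gamma_j\wedge\neg\pi_t$, where $\pi_t$ is a formula whose models in $\Omega$ are exactly $d_1,\dots,d_{t-1}$.*

In the strict scenario, $K_t$ classifies $d_1,\dots,d_t$ correctly, by induction on $t$. In particular, a misclassified case has never been seen before.

The rules that are ever created form a binary tree, in which the children of a corrected rule are its exception and its remainder. We give each rule an *index*. The root has index $0$, an exception created by testing $j$ has index $j$, and a remainder keeps the index of its parent. The next lemma collects the facts that we need about this tree.

**Lemma 1.** *In both scenarios, a correction of a rule of index $f$ tests some $j>f$, and no $j$ is tested twice along a branch. Hence a branch contains at most $s$ corrections, and the whole tree fewer than $2^s$.*

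*Proof.* A rule of index $f$ has conclusion $c_f$, and its condition implies $\gamma_f$. A case that it misclassifies therefore has a reason $j>f$. Below the new exception, only indices greater than $j$ can be tested. All cases of reason $j$ in the corrected cell were misclassified, so in both scenarios they all move to the exception. Thus $j$ cannot be tested below the remainder either. ∎

The cornerstone of a rule of index $f$ has reason $f$ and falsifies every $\gamma_j$ with $j>f$. So the plain scenario does protect cornerstones.

When the order of the cases is arbitrary, the bound $2^s$ has the right form.

**Proposition 1.** *In both scenarios, some expert of size $s$ and some stream produce $2^{\Omega(s)}$ corrections.*

*Proof.* For $j\ge1$ let $\gamma_j=a_j$, with $c_j=1$ iff $j$ is even. Identify a case with the set of indices of its true atoms. Present, in order of increasing maximum, all nonempty sets $\{j_1<\dots<j_k\}\subseteq\{1,\dots,s\}$ with $j_i\equiv i \pmod 2$ for all $i$. By induction, in the representation of Section 2, each set passes through the exceptions created by its proper initial segments. It stops at the last of them (at the default if $k=1$), is misclassified there, and appends the exception $a_{j_k}$. The number of these sets is $F_{s+2}-1$, where $F_i$ is the $i$th Fibonacci number. ∎

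From now on, $d_1,d_2,\dots$ are independent with law $\mu$. Let $R_T$ be the number of corrections caused by the first $T$ cases, so that $K_T$ has $R_T+1$ rules. Let $\mathrm{err}_t$ be the probability that $K_t$ misclassifies $d_{t+1}$. Then
$$\mathbb E R_T=\sum_{t<T}\mathrm{err}_t .$$

**Definition 3.** *For either scenario, $T^*(s,\varepsilon)$ is the least $T_0\ge1$ such that $\mathbb E R_T\le\varepsilon T$ for all $T\ge T_0$, all experts of size $s$ and all $\mu$.*

## 4 Convergence Properties

Throughout this section, $\Lambda=\log(s/\varepsilon)$.

### 4.1 Slow Convergence

We first construct an expert whose conditions inspect a short window that slides along a random string. She needs only one pair of rules for each position and content of the window. The knowledge base, however, records the windows through which a case has passed, and so it must learn the final rules separately for a great many strings.

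**Theorem 1.** *Let $s$ be sufficiently large and $e^{-s}\le\varepsilon\le1/4$. There are an expert of size $s$, whose conditions are conjunctions of $O(\log s)$ literals, and a distribution $\mu$ such that, in both scenarios,*
$$\mathrm{err}_t>\varepsilon\quad\text{for all } t\le\exp\big(\kappa_0 s^{1/3}\Lambda^{2/3}\big).$$

*Proof.* Put
$$L=\lceil\Lambda/10^5\rceil,\qquad n=\big\lfloor (s/(12000L))^{1/3}\big\rfloor,\qquad N=nL.$$
Since $\Lambda\le2s$, for large $s$ we have $n\ge1$ and $N=\Omega(s^{1/3}\Lambda^{2/3})$. Choose integers $\omega,v$ with
$$1500n^2\le2^\omega<3000n^2,\qquad s/4<2^v\le s/2 .$$

*The instance.* A case has four independent components:

- a *level* $\ell\in\{1,\dots,2N+1\}$;
- a uniform string $z\in\{0,1\}^N$;
- a uniform string $y\in\{0,1\}^v$;
- a uniform serial number from a large finite set.

The *top* level $2N+1$ has probability $3\varepsilon$. Each level $i\le2N$ has probability $p_i$ proportional to $e^{-i/n}$. As $\sum_{i\ge1}e^{-i/n}\le n$, we have
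$$p_{2N}\ge(1-3\varepsilon)e^{-2L}/n. \tag{1}$$
There are atoms for the statements $\ell\ge i$ and for the bits of the other components. Put $z_a=0$ for $a\le0$, and let $z[a]=(z_{a-\omega+1},\dots,z_a)$ be the window at position $a$. The *position* of level $i\le 2N$ is $\lceil i/2\rceil$.

Fix any Boolean function $g$ on $\{1,\dots,N\}\times\{0,1\}^\omega$, and any Boolean function $h$ on $\{0,1\}^v$ that takes both values equally often. For $1\le i\le2N$, the expert's rules of level $i$ are
$$\ell\ge i\ \wedge\ z[\lceil i/2\rceil]=u\ \longrightarrow\ g(\lceil i/2\rceil,u)+i \bmod 2\qquad(u\in\{0,1\}^\omega).$$
Her top rules are
$$\ell\ge2N+1\ \wedge\ y=u\ \longrightarrow\ h(u)\qquad(u\in\{0,1\}^v).$$
The rules are listed by increasing level, and the default has level $0$. There are $2N2^\omega+2^v\le s$ non-default rules. A case satisfies exactly one rule of each level up to its own. A rule of the knowledge base is assigned the level of its index.

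*One jump.* Consider the plain scenario and fix a top case $x$. Say that $x$ *jumps* when a correction moves it to an exception. Suppose that $x$ currently fires a rule of level $i\le2N-2$; we call such levels *low*. Let $a=\lceil i/2\rceil$.

Let $B$ be the set of strings $z$ whose windows answer all tests of level at most $i$ on the branch of $x$ in the same way as $x$. Let $\theta=|B|/2^N$. Membership in $B$ depends only on $z_1,\dots,z_a$. All members of $B$ share the window of $x$ at position $a$, because of the last jump of $x$ (or trivially, if $i=0$).

For some $i^*\in\{i+1,i+2\}$, the expert's rule of level $i^*$ satisfied by $x$ disagrees with the conclusion that $x$ now receives. Indeed, the two rules that $x$ satisfies at any one position have opposite conclusions. Let $d$ be a case of level $i^*$ whose string is in $B$ and agrees with that of $x$ at bit $a+1$. Then $d$ and $x$ give the same answers to the tests of level at most $i^*$ on the branch. Both fail the tests of higher level on the branch, since $x$ has passed none above level $i$. So $d$ fires the same rule as $x$, is misclassified, and makes $x$ jump. The conditional probability $\lambda$ that the next case makes $x$ jump therefore satisfies
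$$\lambda\ge p_{i+2}\,\theta/2 .$$

Call a jump to level $i+\Delta\le2N$ *long* if it advances the position by at least $\omega$. The case that causes it has level $i+\Delta$, has its string in $B$, and agrees with $x$ on $\omega$ prescribed bits beyond position $a$. The conditional probability of this jump is thus at most
$$p_{i+\Delta}\,\theta\,2^{-\omega}\le 2e^{(2-\Delta)/n}\,2^{-\omega}\lambda. \tag{2}$$
In the same way, the conditional probability of a jump to the top level is at most
$$3\varepsilon\theta\,2^{-v}\le 6\varepsilon\,2^{-v}\lambda/p_{2N}. \tag{3}$$

*All jumps.* Sum $\lambda$ over the times at which $x$ is at a low level. The expectation of this sum is the expected number of jumps from low levels, which is at most $2N$. Since $\sum_{\Delta\ge1}\Delta e^{-\Delta/n}\le n^2$, inequality (2) shows that the expected total advance in position due to long jumps from low levels is at most $4e^2Nn^22^{-\omega}$. So this advance exceeds $N/2$ with probability at most $60n^22^{-\omega}\le1/25$.

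By (1) and (3), the probability that $x$ ever jumps from a low level to the top is at most
$$192\,\varepsilon n^2Le^{2L}/s\ \le\ \varepsilon s^{-1/3}L^{1/3}e^{2L}\ \le\ e^{3L-\Lambda/3},$$
which is at most $1/25$ for large $s$.

Suppose that neither event happens and that $x$ fires a rule of top level. Then $x$ reached position $N$, and it advanced at least $N/2$ positions by jumps that were not long. Such a jump from position $a$ to $a'$ fixes the bits $z_{a+1},\dots,z_{a'}$. Hence the condition of the rule fixes at least $N/2$ bits of $z$.

Now let $x$ be a random top case, independent of the stream. As $K_t$ has at most $t+1$ rules, $x$ fires a top-level rule of $K_t$ with probability at most
$$2/25+(t+1)2^{-N/2}.$$
This is at most $3/25$ when $t+1\le2^{N/2}/25$.

*The error.* Pair the top cases so that partners differ only in $y$ and have opposite values of $h$. If neither partner fires a top-level rule, then they follow the same branch, and one of them is misclassified. Therefore
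$$\mathrm{err}_t\ge3\varepsilon\,(1/2-3/25)=1.14\,\varepsilon$$
in the plain scenario, whenever $t+1\le2^{N/2}/25$.

Finally, take so many serial numbers that the first $\lfloor2^{N/2}\rfloor$ cases are distinct except with probability $\varepsilon/10$. As long as no case is repeated, the two scenarios make the same errors. So $\mathrm{err}_t\ge1.04\,\varepsilon$ in the strict scenario. ∎

For $\varepsilon=1/4$, the expected size of the knowledge base reaches $\exp(\Omega(s^{1/3}\log^{2/3}s))$ while its error is still above $1/4$. The expert's list need not be a wasteful description of a simple target. The choices of $g$ and $h$ give $2^{\Omega(s)}$ different targets, so in any fixed encoding most of them need $\Omega(s)$ bits.

### 4.2 Convergence for All Distributions

We now show that no expert of size $s$ and no distribution can do substantially worse. All arguments in this subsection apply to both scenarios.

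We follow a case $X$ with law $\mu$, independent of the stream. Let $Y_1,Y_2,\dots$ be those cases of the stream that, on arrival, fire the same rule as $X$. Almost surely there are infinitely many, and only they can change the rule of $X$. Let $C_t$ be the cell of $X$ after $Y_t$ has been processed, with $C_0=\Omega$, and put
$$\mathcal F_t=\sigma(Y_1,C_1,\dots,Y_t,C_t).$$
*Step $t$* is the processing of $Y_{t+1}$. The split made at this step is determined by $\mathcal F_t$ and $Y_{t+1}$. This holds in the strict scenario too: the cells are nested, so every past case in $C_t$ is among $Y_1,\dots,Y_t$. Induction on $t$ gives two facts.

- Given $\mathcal F_t$ and $X$, the law of $Y_{t+1}$ is $\mu(\cdot\mid C_t)$.
- Given $\mathcal F_t$ and $Y_{t+1}$, the law of $X$ is $\mu(\cdot\mid C_t)$.

If step $t$ makes a correction, its *share* $q_t$ is the probability of the exception's cell under $\mu(\cdot\mid C_t)$. The correction is a *hit* if $X$ moves to the exception. Given $\mathcal F_t$ and $Y_{t+1}$, this has probability $q_t$.

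The *weight* of reason $j$ at time $t$ is
$$w_t(j)=\mu(r=j\mid C_t)=\Pr(r(X)=j\mid\mathcal F_t).$$
It is a nonnegative martingale. Ville's inequality [13] states that, for a stopping time $u$ and $y>0$, on the event that $u<\infty$ and $w_u(j)>0$,
$$\Pr\Big(\sup_{t\ge u}w_t(j)\ge y\,w_u(j)\ \Big|\ \mathcal F_u\Big)\le1/y. \tag{4}$$

The next lemma is the main step. Its idea is to compare two consecutive periods of similar length, each with $k$ hits. A hit rules out all reasons of lower index. So the reasons satisfied by $X$ that survive the first period must have had little weight during it. To yield $k$ further hits in increasing order, their weights must grow by a factor of about $k^2$. By (4), only about one reason in $k^2$ grows that much. Each period therefore uses up about $k^3$ reasons.

One step of the proof adapts the first-moment bound for increasing subsequences [8]. See [2] for increasing subsequences under fixed unequal weights. Here the weights change with the history.

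**Lemma 2.** *Let $1\le P\le s$ be an integer, $H=\lfloor e^P\rfloor$, $b\in\{0,1\}$ and $0<q\le1$. Call a hit* counted *if its exception has conclusion $b$ and its share is at most $q$. With probability at least $1-e^{-P}$, the first $H$ steps contain at most*
$$\kappa_1\big((qs)^{1/3}P^{2/3}+P\big)$$
*counted hits.*

*Proof.* Call a time $t$ *active* if the rule of $X$ then has conclusion $1-b$. Let $S_t$ be the set of those $j$ that exceed the index of this rule and satisfy $c_j=b$ and $X\models\gamma_j$. In the strict scenario, set $S_t=\emptyset$ once $X\in\{Y_1,\dots,Y_t\}$. The sets $S_t$ decrease with $t$.

Counted hits occur only at active times. At an active time $t$, given $\mathcal F_t$ and $X$, each $j$ with $c_j=b$ is tested with probability $w_t(j)$. This test is a hit iff $j\in S_t$, and then all members of $S_{t+1}$ exceed $j$.

*Phases and profiles.* Put
$$\zeta=(280e^3)^{-12},\qquad k=\big\lceil(16e^4qs/(\zeta P))^{1/3}\big\rceil .$$
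Let $\tau_0=0$, and let $\tau_p$ be the time just after the $(pk)$th counted hit, or $\infty$ if there is no such hit. *Phase $p$* consists of the steps $t$ with $\tau_{p-1}\le t<\tau_p$. It suffices to prove that $\Pr(\tau_{P+1}\le H)\le e^{-P}$.

Divide $\{1,\dots,s\}$ into $P$ consecutive blocks, each of size at most $2s/P$. To a completed phase $p$ we attach two numbers:

- the power of two $n_p$ such that the number of active times in the phase lies in $[n_p,2n_p)$;
- the number $\beta_p$ of the block containing the index tested by its last hit.

A *profile* is a possible value of $(n_p,\beta_p)_{p\le P+1}$ with all $n_p\le H$. By Lemma 1, the $\beta_p$ are nondecreasing.

Fix a profile. Let $E_p$ be the event that the first $p$ phases are completed and agree with it; $E_0$ is the sure event. For $1\le p\le P$, put
$$x_p=\beta_{p+1}-\beta_p+1,\qquad \delta_p=\log_2(n_{p+1}/n_p).$$
We claim that
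$$\Pr(E_{p+1})\le\min\{1,\ \zeta x_p2^{\delta_p}\}^{1/2}\,\Pr(E_{p-1}). \tag{5}$$

To prove (5), condition on $\mathcal F_{\tau_{p-1}}$ and assume that $E_{p-1}$ holds. Write $n=n_p$. Let $u_1<\dots<u_n$ be the first $n$ active times from $\tau_{p-1}$ on. These are stopping times, taken to be infinite if they do not exist. When $u_i<\infty$, define
$$G_i(j)=\big(w_{u_1}(j)\cdots w_{u_i}(j)\big)^{1/i},$$
and write $G=G_n$. On $E_{p+1}$ we have $u_n<\tau_p$, and we define
$$\Gamma=\Big(\prod \frac{w_t(j)}{G(j)}\Big)^{1/k}.$$
The product runs over the $k$ counted hits of phase $p+1$, where $t$ is the step of the hit and $j$ the index tested. The denominators are positive because the cells are nested. We show that $\Gamma$ is unlikely to be large, and also unlikely to be small. Fix $\lambda>0$.

*Large growth is unlikely.* Let $B$ be the union of the blocks $\beta_p,\dots,\beta_{p+1}$, so that $|B|\le2x_ps/P$. Put $a=\lambda/e$ and $\log^+=\max\{\log,0\}$. Let
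$$Z=\sum\log^+\frac{w_t(j)}{a\,G(j)},$$
where the sum runs over all counted hits at steps $t\ge u_n$ that test some $j\in B$.

Let $M_i(j)=\sup_{t\ge u_i}w_t(j)/w_{u_i}(j)$, taken to be $0$ when undefined. By (4),
$$\mathbb E\log^+\big(M_i(j)/a\big)\le\int_0^\infty \frac{dx}{ae^x}=\frac1a .$$
By convexity, a term of $Z$ belonging to $j$ is at most $\frac1n\sum_{i}\log^+(M_i(j)/a)$.

The value of the term for step $t$ is determined by $\mathcal F_t$ and $Y_{t+1}$. Given these, a test of share at most $q$ is a hit with probability at most $q$. So $\mathbb EZ$ is at most $q$ times the expectation of the same sum over all tests of members of $B$ at steps $t\ge u_n$. Each $j$ is tested at most once, by Lemma 1, so $\mathbb EZ\le q|B|/a$.

If $E_{p+1}$ holds and $\Gamma>\lambda$, then $Z\ge k\log(\Gamma/a)>k$. Markov's inequality gives
$$\Pr(E_{p+1},\ \Gamma>\lambda)\le\frac{e\,q\,|B|}{k\lambda}. \tag{6}$$

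*Surviving reasons had little weight.* For this step and the next, condition on $X$ as well. Put
$$\Psi_i=\sum_{j\in S_{u_i+1}}G_i(j),$$
with $\Psi_i=0$ if $u_i=\infty$. At time $u_i$, abbreviate $S=S_{u_i}$ and $w=w_{u_i}$, and let
$$W(j)=\sum_{j'\in S,\ j'\ge j}w(j').$$
A member $j$ of $S$ remains in $S_{u_i+1}$ with probability at most $1-W(j)$. The intervals $(W(j)-w(j),W(j)]$, for $j\in S$, are disjoint subsets of $[0,1]$. Hence
$$\sum_{j\in S}w(j)(1-W(j))^i\le\int_0^1(1-x)^i\,dx=\frac1{i+1}.$$
This gives $\mathbb E\Psi_1\le1/2$. For $i\ge2$, Hölder's inequality and the inclusion $S\subseteq S_{u_{i-1}+1}$ give
$$\mathbb E(\Psi_i\mid\mathcal F_{u_i},X)\le\sum_{j\in S}G_{i-1}(j)^{1-1/i}\big(w(j)(1-W(j))^i\big)^{1/i}\le\Psi_{i-1}^{1-1/i}\,(i+1)^{-1/i}.$$
By Jensen's inequality, $(\mathbb E\Psi_i)^i\le(\mathbb E\Psi_{i-1})^{i-1}/(i+1)$. Therefore
$$\mathbb E\Psi_n\le\big((n+1)!\big)^{-1/n}\le e/n. \tag{7}$$

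*Small growth is unlikely.* Condition further on $\mathcal F_{\tau_p}$, and assume that $E_p$ holds. Now $G$ and $\Psi_n$ are known. Let $t_1<t_2<\cdots$ be the active times from $\tau_p$ on. On $E_{p+1}$, the counted hits of phase $p+1$ occur at times $t_{i_1},\dots,t_{i_k}$ with $i_1<\dots<i_k\le2n_{p+1}$. They test indices $j_1<\dots<j_k$ from $S_{u_n+1}$.

For any fixed choice of these two sequences, successive conditioning gives
$$\mathbb E\prod_{l=1}^k\frac{\mathbf 1[\text{step }t_{i_l}\text{ tests }j_l]}{w_{t_{i_l}}(j_l)}\le1,$$
where a factor is $0$ if the test does not take place. Multiply by $\prod_lG(j_l)$ and sum over all choices. This yields
$$\mathbb E\big(\mathbf 1_{E_{p+1}}\Gamma^{-k}\mid\mathcal F_{\tau_p},X\big)\le\binom{2n_{p+1}}{k}\frac{\Psi_n^k}{k!}\le\Big(\frac{2e^2n_{p+1}\Psi_n}{k^2}\Big)^k .$$
Take $k$th roots by Jensen's inequality, apply (7), and average over $X$. We obtain $\mathbb E(\mathbf 1_{E_{p+1}}/\Gamma)\le2e^32^{\delta_p}/k^2$, and so
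$$\Pr(E_{p+1},\ \Gamma\le\lambda)\le\frac{2e^3\,2^{\delta_p}\lambda}{k^2}. \tag{8}$$

Choose $\lambda$ to make the right-hand sides of (6) and (8) equal. Their sum is then
$$\big(8e^4q|B|2^{\delta_p}/k^3\big)^{1/2}\le\big(\zeta x_p2^{\delta_p}\big)^{1/2},$$
by the choice of $k$. This proves (5).

*Summing over profiles.* Multiply the inequalities (5) for $p=1,\dots,P$, and use $E_{P+1}\subseteq E_P$. This gives
$$\Pr(E_{P+1})\le\prod_{p=1}^P\min\{1,\zeta x_p2^{\delta_p}\}^{1/4}\le\prod_{p=1}^P\zeta^{1/12}\,x_p\,2^{(2\delta_p-|\delta_p|)/12}.$$
For the second inequality we bounded $\min\{1,y\}^{1/4}$ by $y^{1/12}$ when $\delta_p\ge0$, and by $y^{1/4}$ when $\delta_p<0$.

We have $\prod_px_p\le2^{\sum_p(x_p-1)}\le2^P$ and $\prod_p2^{\delta_p/6}\le H$. There are at most $4^P$ nondecreasing sequences $(\beta_p)$ and at most $H$ values of $n_1$. The remaining $n_p$ are determined by the integers $\delta_p$, and $\sum_{\delta\in\mathbb Z}2^{-|\delta|/12}<35$. Hence
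$$\Pr(\tau_{P+1}\le H)\le H^2\big(280\,\zeta^{1/12}\big)^P\le e^{-P}.\qquad∎$$

A hit of small share shrinks the cell by a large factor, but Lemma 2 shows that such hits are correspondingly rare. We can therefore bound the probability of the cell without losing a logarithmic factor in the exponent.

**Lemma 3.** *Let $P$ and $H$ be as in Lemma 2. With probability at least $1-3se^{-P}$,*
$$\mu(C_H)\ge\exp\big(-\kappa_2s^{1/3}P^{2/3}\big).$$

*Proof.* Put $\bar q_t=\max\{q_t,P/s\}$. Let $Q_t$ be the product of $\bar q_u/4$ over the hits at steps $u<t$. A correction at step $t$ multiplies $(Q_t/\mu(C_t))^{1/2}$ by a factor whose mean, given $\mathcal F_t$ and $Y_{t+1}$, is
$$\sqrt{1-q_t}+\tfrac12\sqrt{q_t\bar q_t}\ \le\ 1-\frac{q_t}2+\frac{\bar q_t}2\ \le\ 1+\frac P{2s}.$$
Other steps leave this quantity unchanged. Dividing it by $1+P/(2s)$ at each correction therefore gives a supermartingale. There are at most $s$ corrections on the branch, so $\mathbb E\big[(Q_H/\mu(C_H))^{1/2}\big]\le e^{P/2}$. By Markov's inequality, $\mu(C_H)\ge e^{-3P}Q_H$ except with probability $e^{-P}$.

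Let $I=\lfloor\log_2(s/P)\rfloor$. For $0\le i\le I$, let $m_i$ be the number of hits of share at most $2^{-i}$ in the first $H$ steps. A hit at step $t$ contributes to at least $\log_2(1/\bar q_t)$ of these numbers. Thus
$$\log_2(1/Q_H)\le2m_0+\sum_{i=0}^Im_i .$$
Apply Lemma 2 to both values of $b$ and to each $q=2^{-i}$. Except with probability $2(I+1)e^{-P}\le2se^{-P}$, the right-hand side is $O\big(s^{1/3}P^{2/3}+P(I+1)\big)$. Since $I+1=O((s/P)^{1/3})$ and $P\le s^{1/3}P^{2/3}$, the lemma follows. ∎

We now pass from a single branch to the whole knowledge base.

**Theorem 2.** *In both scenarios, for every expert of size $s$, every $\mu$, every $T$ and every integer $1\le P\le s$,*
$$\mathbb ER_T\le\exp\big(\kappa_3s^{1/3}P^{2/3}\big)+12s^2e^{-P/2}\,T .$$

*Proof.* Put $\eta=e^{-P/2}$, $H=\lfloor e^P\rfloor$ and $m=\exp(-\kappa_2s^{1/3}P^{2/3})$. Call a nonempty cell *mixed* if both classifications have conditional probability at least $\eta$ in it. In every other nonempty cell, designate as *rare* one classification of conditional probability less than $\eta$.

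Call a correction *early* if the corrected rule and all its ancestors have mixed cells, and *late* otherwise. A late correction is *rare* if the case causing it has the rare classification of the first non-mixed cell on its branch. Let $A$ and $D$ be the numbers of early and of rare corrections caused by the first $T$ cases.

The early corrections form an initial subtree with $A+1$ leaves. Consider a late correction that is not rare. The corrected rule has the rare classification as its conclusion. It is therefore reached, by passing to remainders only, from one of those $A+1$ leaves or from an exception created by a rare correction. Each such chain of remainders contains at most $s$ corrections. Hence
$$R_T\le A+D+s(A+1+D)\le(s+1)(1+A+D). \tag{9}$$

At any time, the first non-mixed cells of the existing branches are pairwise disjoint. So the next case causes a rare correction with probability at most $\eta$, and $\mathbb ED\le\eta T$.

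It remains to bound $\mathbb EA$. Cells at the same depth are disjoint, and corrections occur only at depths $0,\dots,s-1$. So at most $s/m$ corrections split a cell of probability at least $m$.

To estimate the probability that $d_t$ causes an early correction in a smaller cell, take $X=d_t$ and continue $d_1,\dots,d_{t-1}$ with fresh independent cases. The event implies that, for some $u$, the cells $C_0,\dots,C_u$ are mixed and $\mu(C_u)<m$. Then either $\mu(C_H)<m$, or $C_0,\dots,C_H$ are all mixed.

The first alternative has probability at most $3se^{-P}$, by Lemma 3. For the second, note that a step taken in a mixed cell makes a correction with probability at least $\eta$. The expected number of such steps is thus at most $s/\eta$. So the second alternative has probability at most $s/(\eta H)\le2s\eta$.

It follows that $\mathbb EA\le s/m+5s\eta T$. Substituting in (9) gives
$$\mathbb ER_T\le(s+1)(1+s/m)+12s^2\eta T,$$
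which proves the theorem for a suitable $\kappa_3$. ∎

### 4.3 The Speed of Convergence

The two theorems match.

**Theorem 3.** *In both scenarios, uniformly for sufficiently large $s$ and $e^{-s}\le\varepsilon\le1/4$,*
$$\log T^*(s,\varepsilon)=\Theta\big(s^{1/3}\log^{2/3}(s/\varepsilon)\big).$$

*Proof.* The lower bound follows from Theorem 1, because $\mathbb ER_T=\sum_{t<T}\mathrm{err}_t$.

For the upper bound, let $P=\lceil2\log(24s^2/\varepsilon)\rceil=O(\Lambda)$. Note that $\log(1/\varepsilon)\le\Lambda\le(2s)^{1/3}\Lambda^{2/3}$. If $P\le s$, Theorem 2 gives $\mathbb ER_T\le\varepsilon T$ for all $T\ge(2/\varepsilon)\exp(\kappa_3s^{1/3}P^{2/3})$. If $P>s$, then $s=O(\Lambda)$, and by Lemma 1 it suffices to take $T\ge2^s/\varepsilon$. ∎

Theorem 3 concerns the error averaged over the stream. In the plain scenario, the same rate holds for the error of the last knowledge base. The argument is a form of sample compression [11].

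**Proposition 2.** *In the plain scenario, $\mathrm{err}_T\le(s+1)\,\mathbb ER_{T+1}/(T+1)$. Consequently, in that scenario Theorem 3 remains true when the requirement $\mathbb ER_T\le\varepsilon T$ in Definition 3 is replaced by $\mathrm{err}_T\le\varepsilon$.*

*Proof.* The inequality is immediate for $T<s$, so assume $T\ge s$. Let $X$ be a fresh case. At most $s$ of $d_1,\dots,d_T$ cause corrections on the branch of $X$. Each of the others, on arrival, either does not fire the rule of $X$ or is classified correctly by it. So any subsequence that retains the former cases produces the same rule for $X$.

A uniformly chosen subsequence of length $t$ consists of independent cases with law $\mu$. It retains those cases with probability at least $\binom ts/\binom Ts$. Hence $\mathrm{err}_t\ge\mathrm{err}_T\binom ts/\binom Ts$, and summing over $t\le T$ gives the inequality.

For the second statement, repeat the upper bound argument of Theorem 3 with $\varepsilon/(s+1)$ in place of $\varepsilon$. The lower bound is Theorem 1. ∎

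The superpolynomial cost comes from keeping contexts apart. Suppose that all copies of a reason shared one list of exceptions, in the manner of Gaines's exception graphs [7]. A misclassified case stopping at reason $f$ would add its own reason $j>f$ to the list of $f$. That reason cannot already be listed, since the case satisfies it. So no stream would cause more than $s(s+1)/2$ corrections. However, a correction could then change the classification of cases in other contexts, which is what RDR is designed to prevent.

## 5 Conclusion and Further Work

For an expert who states the deciding rule of a binary decision list, and for independent, identically distributed, noise-free cases, we have determined the worst-case speed of convergence of Ripple Down Rules up to a constant factor in the exponent. The compact knowledge bases seen in simulations cannot be explained by the competence of such an expert and the randomness of the cases alone. Those two assumptions do, however, guarantee a cost far below that of an adversarial order.

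Our constants are poor, and the bounds are not numerical predictions for systems of practical size. It would be useful to find properties of real data that guarantee polynomial convergence. Lemma 2 suggests looking at how much the weight of a reason can grow as its context narrows. Other open cases are experts who state only part of a condition, experts whose priorities are not transitive, and experts who sometimes misclassify.
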